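# Client Order and Generalization of Split Learning: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Split learning serves its clients one after another, but its known generalization bounds do not say what the order of service does. We determine how much the order can change the expected generalization gap on a given problem, for least squares with arbitrary client designs and a common noise level. With $M$ clients, the gaps of two orders can differ by a factor of order $M^{2/3}$, and by no more, whatever the dimension and the number of rounds. We find the sharp factor jointly in the step size, the local steps, the rounds, the dimension and the cut. In long runs, a single shared server parameter is enough to produce the full effect. Random reshuffling always gives the largest possible gap up to a constant. Reshuffled sequential training never has a smaller gap than federated training, whereas a chosen order can undercut federated training by a sharp factor of order $M^{1/3}$. The proofs combine an exact trace formula for the gap with a weak-type estimate for triangular truncation.

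## 1 Introduction

Split learning divides a model between clients and a server. Sequential Split Learning (SSL) hands the whole model from client to client (Gupta & Raskar, 2018). Split Federated Learning either averages both parts (SFL-V1), or averages the client part and updates one server part in sequence (SFL-V2) (Thapa et al., 2022). SSL and SFL-V2 therefore need a client order in every round.

The paper *Stability and Generalization of Split Learning: Sequential and Federated*, cited below as SGSL, draws this order at random. It derives stability bounds and compares them to choose between sequential and federated training. Liang et al. (2026) refine such bounds to account for the cut. Upper bounds of this kind cannot tell whether the random order is harmless, or whether another order would reverse the comparison. This suggests our question:

> With the clients, the data distributions and the training budget fixed, how much can the order alone change the generalization gap?

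An answer needs a lower bound on the gap for every instance and every order. We prove one for least squares, together with matching examples. To our knowledge, this ratio has not been studied before.

**Our Contributions.** Let $T$ be the number of rounds, $K$ the number of local steps, $\eta$ the step size and $\beta$ the smoothness constant. Let $\rho\asymp\min\{1,\eta K\beta\}$. The model has $d$ parameters, of which $d_S\ge1$ are updated sequentially.

- *The sharp order effect.* The largest ratio between the gaps of two orders is of order $1+\min\{d,\ d_S+T\rho,\ (M\rho)^{2/3}\}$. Two explicit fixed orders attain it (Theorem 4.1).
- *The gap under reshuffling.* On every instance and at every cut, the gap is proportional to an explicit effective dimension, up to universal constants. It is at least $1/48$ of the largest gap over all orders (Theorem 4.2).
- *Sequential or federated.* Reshuffled SSL always has at least the gap of SFL-V1. Other orders can reverse this, and we find the largest possible reversal (Theorem 4.3).

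Table 1: Generalization results and their treatment of the order.

| Work | Losses | Orders | Type of result |
|---|---|---|---|
| SGSL | smooth | random | upper bounds |
| Liang et al. (2026) | smooth | random | upper bounds, with $\eta MK\beta\lesssim1$ for SSL and SFL-V2 |
| Nikolakakis et al. (2023), unsplit | smooth | data-independent | worst case over losses |
| **This paper** | least squares | label-independent | two-sided on every instance, for all $\eta\le1/\beta$ |

## 2 Related Work

**Split Learning.** Li & Lyu (2023) and Han et al. (2024) study convergence, and Dachille et al. (2024) examine the role of the cut. The closest work is Liang et al. (2026). We adopt their form of SFL-V2 and the fixed-design model of their Proposition 19, which compares cuts as the sample size varies. Neither they nor SGSL compare orders.

**Stability and Generalization.** Stability bounds for SGD go back to Hardt et al. (2016), with on-average refinements by Lei & Ying (2020). Nikolakakis et al. (2023) show that data-independent batch schedules share the same worst-case rates. Our results show that schedules can still differ polynomially on a single problem. The trace formula we use is an instance of the classical covariance penalty (Efron, 2004), and effective dimension is standard in ridge regression (Zhang, 2005).

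**Orderings.** For convergence on quadratics, a cyclic order can be slower than random sampling by a factor of order $M^2$ (Sun & Ye, 2021). Random permutations are now known to match independent sampling in several settings (Liu, 2026; RPCD, 2026). Oswald & Zhou (2017) analyze orders through the norm of a triangular truncation. We count its large singular values instead, using a finite-dimensional form of Matsaev's weak-type theorem (see Gohberg & Krein, 1970).

In continual regression, Lin et al. (2023) study task order under isotropic Gaussian features, and Tsipory et al. (2025) study greedy orders on noiseless data. Slowly turning rank-one tasks appear in Recht & Ré (2012) and, in back-and-forth form, in Evron et al. (2022). Our example attaches many such sweeps to one shared coordinate.

## 3 Preliminaries

### 3.1 Problem Setup

Client $m\in\{1,\dots,M\}$ holds $N$ samples $Z_{im}\sim\mathcal D_m$, all independent. The population and empirical risks of $\omega\in\mathbb R^d$ are

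$$R(\omega)=\frac1M\sum_m\mathbb E_{Z\sim\mathcal D_m}f(\omega;Z),\qquad R_S(\omega)=\frac1{MN}\sum_{i,m}f(\omega;Z_{im}).$$

**Definition 3.1.** A *schedule* $\pi$ is a sequence of $T$ permutations of the clients, chosen independently of the samples. A *fixed order* repeats one permutation. *Reshuffling* draws independent uniform permutations. The *generalization gap* is

$$\epsilon_{\rm gen}(\pi)=\mathbb E\big[R(\omega^{(T)})-R_S(\omega^{(T)})\big].$$

### 3.2 Algorithm

The coordinates form a client block of size $d_C$ and a server block of size $d_S$, with projections $\Pi_C$ and $\Pi_S$. Training starts at a deterministic $\omega^{(0)}$. In a round, the clients act in the scheduled order:

1. Each client takes the client block from the start of the round and the current server block.
2. It makes $K$ SGD steps on both blocks, with samples or minibatches selected independently of the data.
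3. It passes the updated server block on.

At the end of the round, the $M$ client blocks are averaged.

This is SFL-V2. For $K=1$ it is Algorithm 3 of SGSL with one client epoch. Setting $d_C=0$ gives the iterates of SSL, and setting $d_S=0$ gives those of SFL-V1, wherever these two protocols place their physical cut. In SFL-V1 the order has no effect.

## 4 Theoretical Analysis

Section 4.1 gives the assumptions, Section 4.2 the results, and Section 4.3 their interpretation.

### 4.1 Assumption

**Assumption 4.1** (Least squares). $Z_{im}=(X_m,Y_{im})$ and $f(\omega;Z_{im})=\frac12\|X_m\omega-Y_{im}\|^2$. The matrices $X_m$ are deterministic and not all zero. The label $Y_{im}$ has an arbitrary mean $\mu_m$ and covariance $\sigma^2I$, with $\sigma>0$.

**Assumption 4.2** (Smoothness). $H_m=X_m^\top X_m\preceq\beta I$ and $0<\eta\le1/\beta$.

The clients need not share a minimizer, and the $H_m$ need not commute. Define

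$$A_m=I-(I-\eta H_m)^K,\qquad \rho=1-(1-\eta\beta)^K,\qquad D=\Pi_S+\Pi_C/M.$$

Then $0\preceq A_m\preceq\rho I$ and $\frac12\min\{1,\eta K\beta\}\le\rho\le\min\{1,\eta K\beta\}$. With $\phi(x)=x/(1+x)$, set

$$B=D^{1/2}\Big(\sum_mA_m\Big)D^{1/2},\qquad \mathcal N(t)=\operatorname{tr}\phi(tB),\qquad \mathrm{df}(\pi)=\frac{MN}{\sigma^2}\,\epsilon_{\rm gen}(\pi).$$

The effective dimension $\mathcal N(t)$ does not depend on the order. The quantity $\mathrm{df}$ is the gap measured in degrees of freedom.

### 4.2 Order and Generalization

Assumptions 4.1 and 4.2 hold unless stated otherwise.

**Theorem 4.1** (Sharp order effect). *Let $d_S\ge1$ and*

$$\Lambda=\max\Big\{1,\ \min\big\{d,\ d_S+T\rho,\ (M\rho)^{2/3}\big\}\Big\}.$$

*(i) For every instance and every schedule,*

$$\frac{\mathcal N(T)}{80\Lambda}\le\mathrm{df}(\pi)\le2\,\mathcal N(T).$$

*Hence $\epsilon_{\rm gen}(\pi)\le160\Lambda\,\epsilon_{\rm gen}(\pi')$ for any two schedules.*

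*(ii) For all $M,N,T,K,\eta,\beta,d_C,d_S$, some instance has two fixed orders with $\epsilon_{\rm gen}(\pi)\ge2^{-14}\Lambda\,\epsilon_{\rm gen}(\pi')$.*

*Proof.* See Appendix C.2. □

**Theorem 4.2** (Reshuffling). *For every instance and every cut, reshuffling satisfies*

$$\mathcal N(T)/24\le\mathbb E_\pi\,\mathrm{df}(\pi)\le2\,\mathcal N(T).$$

*Proof.* See Appendix C.3. □

**Corollary 4.1** (Cut placement). *Under reshuffling, moving coordinates from the server block to the client block multiplies the gap by at most $48$.*

*Proof.* Put $A=\sum_mA_m$. The matrix $B$ has the same spectrum as $A^{1/2}DA^{1/2}$, which decreases under the move. □

**Theorem 4.3** (SSL versus SFL-V1). *Run both protocols with the same $T,K,\eta$, and let $\Lambda'=\min\{d,\ T\rho,\ (M\rho^2)^{1/3}\}$.*

*(i) Under reshuffling, $\mathbb E_\pi\,\epsilon^{\rm SSL}_{\rm gen}(\pi)\ge\epsilon^{\rm V1}_{\rm gen}$ on every instance.*

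*(ii) For every instance and schedule, $\epsilon^{\rm V1}_{\rm gen}\le160\max\{1,\Lambda'\}\,\epsilon^{\rm SSL}_{\rm gen}(\pi)$.*

*(iii) For all parameter values, some instance and fixed order give $\epsilon^{\rm V1}_{\rm gen}\ge2^{-9}\Lambda'\,\epsilon^{\rm SSL}_{\rm gen}(\pi)$.*

*Proof.* See Appendix C.4. □

The next two results cover the decaying step sizes of SGSL and losses other than least squares.

**Corollary 4.2** (Decaying step sizes). *Let step $k$ of round $t$, both counted from zero, have size $\eta_0(tK+k+k_0)^{-a}\le1/\beta$, with $k_0\ge1$. The gaps of any two schedules differ by a factor of at most $512M^{2/3}$ if $a=1/2$, and at most $256(1+\log TK)M^{2/3}$ if $a=1$.*

*Proof.* See Appendix C.5. □

**Proposition 4.1** (Likelihood models). *Replace Assumption 4.1 by the following conditions. The first three derivatives of $f(\cdot\,;z)$ are bounded uniformly in $\omega$ and $z$. At some $\omega^\circ$, and under every $\mathcal D_m$, the loss is integrable and*

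$$\mathbb E\nabla f(\omega^\circ;Z)=0,\qquad \operatorname{Cov}\nabla f(\omega^\circ;Z)=\mathbb E\nabla^2f(\omega^\circ;Z)=H_m.$$

*Local steps use full batches, and $\|\omega^{(0)}-\omega^\circ\|=O(N^{-1/2})$. Then, as $N\to\infty$ with all else fixed, $MN\epsilon_{\rm gen}(\pi)$ converges to the least-squares value $\mathrm{df}(\pi)$ for the same $H_m$.*

*Proof.* See Appendix C.6. □

These conditions hold for warm-started, well-specified logistic regression with bounded random features.

### 4.3 Discussion

*Remark* 4.1 (The exponent). A round can slow only $O(M\cdot\mathrm{df}/\kappa)$ directions by a factor larger than $\kappa^2$. Balancing $M/\kappa$ against $\kappa^2$ gives $M^{2/3}$. The slowest direction can still be slowed by $M^2$, as in Sun & Ye (2021), but it contributes little to the gap.

*Remark* 4.2 (Step size). If $\eta MK\beta\le1$, then $\Lambda=1$ and all orders are equivalent up to constants. Liang et al. (2026) analyze SSL and SFL-V2 in this regime. In high dimension, Theorem 4.1 shows that the equivalence fails for SSL as soon as $M\rho$ is large.

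*Remark* 4.3 (The cut). A small server block limits the order effect only in short runs. Once $T\rho\ge\min\{d,(M\rho)^{2/3}\}$, SFL-V2 with one server parameter has the same $\Lambda$ as SSL. SGSL treats SFL-V1 and SFL-V2 by one analysis, but their dependence on the order is very different.

*Remark* 4.4 (Averaged outputs). Since $R-R_S$ is affine in $\omega$, the gap of $\frac1T\sum_{t=1}^T\omega^{(t)}$ is the mean of the $T$ individual gaps. As $\phi(tx)\ge\frac tT\phi(Tx)$, Theorems 4.1 and 4.2 hold for this output with a loss of a factor $2$. Theorem 4.3(i) holds when both outputs are averaged.

*Remark* 4.5 (A smaller gap means less fitting). Start from zero and let $\mu_m=X_m\omega^\circ$, with $\omega^\circ$ standard Gaussian. Lemma B.1 gives $\mathbb E\langle\omega^\circ,\omega^{(T)}\rangle=\mathrm{df}(\pi)$. An order that fits less noise thus also recovers less of an isotropic signal, and it need not have lower test error.

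*Remark* 4.6 (A noise assumption is needed). Take SSL with $d=1$, $M=2$ and $X_m=\eta=1$, and make one client noiseless. The gap is zero if that client goes last and positive otherwise, so no finite ratio holds.

## 5 Extremal Instances

One family of instances proves both sharpness claims. Let $e_0$ be a server coordinate. Let $e_1,\dots,e_p$ be further coordinates, all in the same block, with $4p\le M$. Put $\nu=1$ if they are server coordinates and $\nu=1/M$ otherwise. Choose

$$0<\lambda\le\frac{\nu M\rho}{64p},\qquad h=\Big\lfloor\frac M{4p}\Big\rfloor,\qquad\alpha=\frac\rho2,\qquad\theta=\Big(\frac{\lambda}{\nu\alpha h^3}\Big)^{1/2}.\tag{1}$$

Then $\alpha h\ge M\rho/(16p)$, and so $2h\theta\le1$.

Form $p$ groups of $4h$ clients. For each level $i=1,\dots,2h$, group $j$ has two clients with

$$A_m=\alpha\,a_ma_m^\top,\qquad a_m=e_0+i\theta e_j.$$

Any remaining clients have $A_m=0$. All these matrices satisfy $0\preceq A_m\preceq\rho I$, so they arise from the admissible Hessians $H_m=\eta^{-1}\big(I-(I-A_m)^{1/K}\big)$.

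Both of the following orders visit the groups one at a time. Within a group:

- the *smooth order* visits the levels $1,2,\dots,2h,2h,\dots,2,1$;
- the *zigzag order* visits $1,h+1,2,h+2,\dots,h,2h$ and then repeats this list.

In the smooth order, coordinate $e_0$ follows the slowly changing feature and absorbs its effect, so $e_j$ is hardly trained. The zigzag order prevents this.

**Proposition 5.1.** *These instances have the following properties.*

*(i) The compression of $B$ to $\operatorname{span}(e_1,\dots,e_p)$ is diagonal, with entries in $[5\lambda,10\lambda]$.*

*(ii) If $\nu=1$ or $\lambda\le1/40$, the smooth order has $\mathrm{df}\le2+2^{14}\,T\lambda p^3/(M\rho)^2$.*

*(iii) If $\lambda\le1/40$, the zigzag order has $\mathrm{df}\ge\frac p4\phi(T\lambda/2)$.*

*Proof.* See Appendix C.1. □

## 6 Conclusion

On least squares, the client order can change the generalization gap of split learning by a factor of order $M^{2/3}$ and no more. Reshuffling lies at the top of this range. The order can also decide whether sequential or federated training has the smaller gap.

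**Limitation.** We assume full participation, equal weights and a common noise level, and the constants are not optimized. Beyond least squares we prove only the large-sample statement of Proposition 4.1. We do not prove sharpness for decaying step sizes. Versions of SFL-V2 that interleave the local steps of different clients are not covered when $K>1$.

# Appendix

## A Notations

**The round map.** Relabel the clients so that the order in a given round is $1,\dots,M$. The linear part of the round is obtained by setting all labels to zero. Work in the coordinates $x=D^{-1/2}\omega$, and put $U_m=A_m^{1/2}D^{1/2}$. Client $m$ starts from $x_{m-1}$, where

$$x_0=x,\qquad r_m=U_mx_{m-1},\qquad x_m=x_{m-1}-\Pi_SU_m^\top r_m.\tag{2}$$

Write $\bar x_k=x-\sum_{m\le k}U_m^\top r_m$. The round ends at $\Phi x=\bar x_M$.

Stack the $U_m$ into $U$ and the $r_m$ into $r=Jx$. Let $V$ be the strictly lower block-triangular part of $U\Pi_SU^\top$. Then

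$$B=U^\top U,\qquad (I+V)J=U,\qquad\Phi=I-U^\top J.\tag{3}$$

We write $W=J^\top J$, mark rounds by superscripts, and set $\Psi_t=\Phi^{(t)}\cdots\Phi^{(1)}$ and $\Psi_0=I$.

**Trace facts.** We use the following standard consequences of the min–max principle, for $C\succeq0$.

- (F1) $\operatorname{tr}\phi$ is monotone in the Loewner order, and $\operatorname{tr}\phi(cC)\le\max\{1,c\}\operatorname{tr}\phi(C)$ for $c\ge0$.
- (F2) Adding a matrix of rank $k$ to $Z$ raises $\operatorname{tr}\phi(Z^\top Z)$ by at most $k$.
- (F3) If $P$ is an orthogonal projection of corank $k$, then $\operatorname{tr}\phi(PCP)\le\operatorname{tr}\phi(C)\le k+\operatorname{tr}(PC)$.

## B Technical Lemmas

**Lemma B.1** (Trace formula). $\mathrm{df}(\pi)=\operatorname{tr}(I-\Psi_T)$.

*Proof.* Condition on the sample indices. The output has the form

$$\omega^{(T)}=\Psi'\omega^{(0)}+\sum_{i,m}\Gamma_{im}Y_{im},\qquad\Psi'=D^{1/2}\Psi_TD^{-1/2}.$$

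If $\omega^{(0)}=v$ and every $Y_{im}=X_mv$, all gradients vanish and the output is $v$. Hence $\sum\Gamma_{im}X_m=I-\Psi'$.

Up to a mean-zero term that does not involve $\omega$,

$$R(\omega)-R_S(\omega)=\frac1{MN}\sum_{i,m}\langle Y_{im}-\mu_m,X_m\omega\rangle.$$

At $\omega^{(T)}$ this has expectation $\frac{\sigma^2}{MN}\sum\operatorname{tr}(X_m\Gamma_{im})=\frac{\sigma^2}{MN}\operatorname{tr}(I-\Psi')$. □

**Lemma B.2** (Energy). *For every $k\le M$,*

$$\sum_{m\le k}\|r_m\|^2\le\|x\|^2-\|\bar x_k\|^2\le2\sum_{m\le k}\|r_m\|^2,\qquad\|x_k-\bar x_k\|^2\le\sum_{m\le k}\|r_m\|^2.$$

*Moreover $W\preceq I-\Phi^\top\Phi$ and $W\preceq4B$.*

*Proof.* Put $u_m=U_m^\top r_m$. By (2), $\langle x,u_m\rangle=\|r_m\|^2+\sum_{i<m}\langle\Pi_Su_i,u_m\rangle$. Expanding the square, with sums over $m\le k$,

$$\|x\|^2-\|\bar x_k\|^2=2\sum\|r_m\|^2-\sum\|\Pi_Su_m\|^2-\Big\|\Pi_C\sum u_m\Big\|^2.$$

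The last squared norm equals $\|x_k-\bar x_k\|^2$ and is at most $M\sum\|\Pi_Cu_m\|^2$. Also

$$\|\Pi_Su_m\|^2+M\|\Pi_Cu_m\|^2=\|A_m^{1/2}r_m\|^2\le\|r_m\|^2.$$

This proves the displayed claims, and $k=M$ gives $W\preceq I-\Phi^\top\Phi$. Finally,

$$\|r\|^2\le\|x\|^2-\|x-U^\top r\|^2\le2\|Ux\|\,\|r\|,$$

so $W\preceq4B$. □

**Lemma B.3** (Products). *Consider any $n$ matrices $\Phi^{(t)}=I-U^{(t)\top}J^{(t)}$ with $W^{(t)}=J^{(t)\top}J^{(t)}\preceq I-\Phi^{(t)\top}\Phi^{(t)}$. Let $C=\sum_tU^{(t)\top}U^{(t)}$. Their product $\Psi_n$ satisfies*

$$\frac1{4n}\sum_{t=1}^n\operatorname{tr}\phi(nW^{(t)})\le\operatorname{tr}(I-\Psi_n)\le2\operatorname{tr}\phi(C).$$

*Proof.* All factors are contractions. For the lower bound, put $\delta=d-\|\Psi_n\|_F^2$. Then

$$2\operatorname{tr}(I-\Psi_n)=\delta+\|I-\Psi_n\|_F^2\ge\delta.\tag{4}$$

Each $I-\Psi_t\Psi_t^\top$ is positive semidefinite with trace at most $\delta$. Since $\phi(nW)\preceq nW$ and $\phi(nW)\preceq I$,

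$$\delta\ge\sum_t\operatorname{tr}\big(W^{(t)}\Psi_{t-1}\Psi_{t-1}^\top\big)\ge\frac1n\sum_t\big(\operatorname{tr}\phi(nW^{(t)})-\delta\big).$$

Rearranging and using (4) gives the lower bound.

For the upper bound, fix $x$. Put $r^{(t)}=J^{(t)}\Psi_{t-1}x$, $u=x-\Psi_nx=\sum_tU^{(t)\top}r^{(t)}$ and $q=\langle x,u\rangle$. Then

$$2q=\|u\|^2+\|x\|^2-\|\Psi_nx\|^2\ge\|u\|^2+\sum_t\|r^{(t)}\|^2.$$

For any $y$, Cauchy–Schwarz gives

$$q=\langle x-y,u\rangle+\sum_t\langle U^{(t)}y,r^{(t)}\rangle\le\big(\|x-y\|^2+\langle y,Cy\rangle\big)^{1/2}(2q)^{1/2}.$$

Taking $y=(I+C)^{-1}x$ yields $q\le2\langle x,\phi(C)x\rangle$. Sum over an orthonormal basis. □

The next lemma is the form of Matsaev's estimate that we need.

**Lemma B.4** (Triangular truncation). *Let $b=\operatorname{tr}(\Pi_SB)$. For every $\kappa>0$, we can write $I+V=Z+Z'$ with $\|Z\|\le1+\kappa$ and $\operatorname{rank}Z'\le2b/\kappa$.*

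*Proof.* The matrix $G=U\Pi_SU^\top\succeq0$ has trace $b$, and its block diagonal $G_0$ satisfies $0\preceq G_0\preceq I$. Put $F=V+G_0/2$. Since $F+F^\top=G$,

$$(I+F/\kappa)^\top(I+F/\kappa)\succeq I+F^\top F/\kappa^2.$$

Since $F$ is block triangular, taking determinants gives

$$\det(I+F^\top F/\kappa^2)\le\det\big(I+G_0/(2\kappa)\big)^2\le e^{b/\kappa}.$$

Each singular value of $F$ above $\kappa$ contributes a factor of at least $2$ on the left. So there are at most $b/(\kappa\log2)\le2b/\kappa$ of them. Let $Z'$ be their part of the singular value decomposition of $F$, and let $Z=(F-Z')+(I-G_0/2)$. □

**Lemma B.5** (One round in any order). *Let $d_S\ge1$, $L=M\rho$ and $w=\operatorname{tr}\phi(TW)$.*

*(a) $b\le2(1+2L)w$. If $b\ge1$, then $w\ge1/5$.*

*(b) $\mathcal N(\gamma T)\le16\max\{1,(\gamma L^2)^{1/3}\}\,w$ for $0<\gamma\le1$.*

*(c) $T\operatorname{tr}(\Pi_CB)\le(2+20T\rho)\,w$.*

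*(d) $\mathcal N(T)\le20\min\{d,\ d_S+T\rho\}\,w$.*

*Proof.* Put $s=\operatorname{tr}(\Pi_SW)$. Since $W\preceq I$ and $T\ge1$, we have $s\le2w$. Split $U_m=[U_m^C,U_m^S]$ into client and server columns. Then $\|U_m^C\|^2\le\rho/M$ and $A_m^S:=U_m^{S\top}U_m^S\preceq\rho I$.

**(a)** On the server block, let

$$Q_m=(I-A_m^S)\cdots(I-A_1^S),\qquad\Delta_m=I-Q_mQ_m^\top\succeq0.$$

For $x$ in this block, (2) gives $x_m=Q_mx$ and $\|x_{m-1}\|^2-\|x_m\|^2\le2\|r_m\|^2$. Summing over a basis of the block,

$$\operatorname{tr}\Delta_m\le2s,\qquad s=\sum_m\operatorname{tr}\big(A_m^S(I-\Delta_{m-1})\big).\tag{5}$$

Hence $s\ge b-2Ls$, which proves the first claim. The second follows from

$$4w\ge2s\ge\operatorname{tr}\Delta_M\ge1-(\det Q_M)^2\ge1-e^{-2b}.$$

**(b)** By (3) and Lemma B.4, $U=ZJ+Z'J$. Facts (F1) and (F2) give

$$\mathcal N(\gamma T)\le\lfloor2b/\kappa\rfloor+\max\{1,\gamma(1+\kappa)^2\}\,w.\tag{6}$$

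Let $g=\max\{1,(\gamma L^2)^{1/3}\}$ and $\kappa=\max\{1,L/g\}$. By (a), the first term is at most $4(1+2g)w\le12gw$. Since $\gamma\kappa^2\le g$ and $\kappa\ge1$, the second is at most $4gw$.

**(c)** For $x$ in the client block, (2) gives $x_m=(x,\Xi_mx)$, where

$$\Xi_0=0,\qquad\Xi_m=(I-A_m^S)\Xi_{m-1}-U_m^{S\top}U_m^C.$$

For a server vector $v$, put $v_m=v$ and $v_{i-1}=(I-A_i^S)v_i$. Then $v_0=Q_m^\top v$ and $\Xi_m^\top v=-\sum_{i\le m}U_i^{C\top}U_i^Sv_i$. By Cauchy–Schwarz,

$$\|\Xi_m^\top v\|^2\le\rho\sum_{i\le m}\|U_i^Sv_i\|^2\le\rho\big(\|v\|^2-\|v_0\|^2\big).$$

Thus $\Xi_m\Xi_m^\top\preceq\rho\Delta_m$.

Fix $m$, and abbreviate $\Xi=\Xi_{m-1}$ and $\Delta=\Delta_{m-1}$. Let $P_1$ be the spectral projection of $\Delta$ for eigenvalues above $1/2$. By (5), its rank is at most $4s$. Let $P_2$ project the client block onto $\ker(P_1\Xi)$, so that $P_2$ has corank at most $4s$. Since $\Xi P_2=(I-P_1)\Xi P_2$,

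$$\Xi P_2\Xi^\top\preceq\rho(I-P_1)\Delta(I-P_1)\preceq\rho(I-\Delta).$$

Therefore

$$\begin{aligned}\|U_m^C\|_F^2&\le\frac{4s\rho}M+\|U_m^CP_2\|_F^2\\&\le\frac{4s\rho}M+2\|U_m^C+U_m^S\Xi\|_F^2+2\rho\operatorname{tr}\big(A_m^S(I-\Delta)\big).\end{aligned}$$

On the client block, $U_m^C+U_m^S\Xi$ is the map $x\mapsto r_m$. Summing over $m$ and using (5),

$$\operatorname{tr}(\Pi_CB)\le6\rho s+2\operatorname{tr}(\Pi_CW).$$

Lemma B.2 gives $\Pi_CW\Pi_C\preceq4\Pi_CB\Pi_C\preceq4\rho I$. By (F3),

$$T\operatorname{tr}(\Pi_CW)\le(1+4T\rho)\operatorname{tr}\phi(T\Pi_CW\Pi_C)\le(1+4T\rho)w.$$

Together with $s\le2w$, this proves (c).

**(d)** If $b\le1$, then (6) with $\kappa=3$ gives $\mathcal N(T)\le16w$. Otherwise $w\ge1/5$, so $\mathcal N(T)\le d\le5dw$. In this case (F3) and (c) also give

$$\mathcal N(T)\le d_S+T\operatorname{tr}(\Pi_CB)\le(5d_S+2+20T\rho)w.\qquad\square$$

## C Proofs of the Main Results

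### C.1 Proof of Proposition 5.1

**(i)** Distinct groups share only $e_0$, so the compression is diagonal. Its entries are $2\nu\alpha\theta^2\sum_{i\le2h}i^2$, and the sum lies in $[8h^3/3,\,5h^3]$.

**A scalar recursion.** Within group $j$, let $i_m$ be the level of the $m$-th client visited. Put $c_m=\langle a_m,D^{1/2}x_{m-1}\rangle$ and $\xi_m=\langle e_j,x_m\rangle$. Then $\|r_m\|^2=\alpha c_m^2$, and (2) gives

$$c_{m+1}=\big(1-\alpha\|\Pi_Sa_m\|^2\big)c_m+(i_{m+1}-i_m)\,\theta\sqrt\nu\,\xi_m.\tag{7}$$

The coefficient of $c_m$ lies in $[0,1-\alpha]$.

**(ii)** Let $\Omega_j$ be the round map obtained by setting $A_m=0$ outside group $j$. Coordinate $e_0$ is passed on at once, and only group $j$ uses $e_j$. Hence $\Phi=\Omega_p\cdots\Omega_1$.

The smooth order of a group is a palindrome. Reversing it therefore fixes the group's $U$ and turns its $V$ into $V^\top$. So $\Omega_j=I-U^\top(I+V)^{-1}U$ is symmetric. It is also a contraction, so $E_j=I-\Omega_j$ is positive semidefinite and supported on $\operatorname{span}(e_0,e_j)$.

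We claim that $\|E_j\|\le3/2$.

- If $e_j$ is a server coordinate, $\Omega_j$ is a palindromic product of an even number of symmetric matrices. Thus $\Omega_j\succeq0$.
- Otherwise $\langle e_0,E_je_0\rangle=1-(1-\alpha)^{4h}\le1$. Since $W\preceq4B$, also $\langle e_j,E_je_j\rangle=\langle Ue_j,Je_j\rangle\le20\lambda\le1/2$. Thus $\operatorname{tr}E_j\le3/2$.

It follows that $I-\Omega_j^2=E_j(2I-E_j)\succeq E_j/2$.

Run group $j$ from $x=e_j$. Then $|\xi_m|\le1$: in the client case $\xi_m$ is constant, and in the server case every step is a contraction. Since $c_1=\theta\sqrt\nu$ and consecutive levels differ by at most one, (7) gives $|c_m|\le\theta\sqrt\nu/\alpha$ by induction. By Lemma B.2,

$$\langle e_j,E_je_j\rangle\le2\big(1-\|\Omega_je_j\|^2\big)\le4\alpha\sum_mc_m^2\le\frac{16\lambda}{(\alpha h)^2}.$$

Apply Lemma B.3 to the $Tp$ factors $\Omega_j$, with $(2E_j)^{1/2}$ in the role of $U$ and $(E_j/2)^{1/2}$ in the role of $J$. Using (F3) with the projection orthogonal to $e_0$,

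$$\mathrm{df}\le2\operatorname{tr}\phi\Big(2T\sum_jE_j\Big)\le2+\frac{64\,Tp\lambda}{(\alpha h)^2}.$$

The bound $\alpha h\ge M\rho/(16p)$ finishes the proof of (ii).

**(iii)** Run a zigzag round from any $x$, and let $z_j^2$ be the sum of $\|r_m\|^2$ over group $j$. The group consists of $2h$ consecutive pairs $(m,m+1)$ whose levels differ by $h$. For each pair, (7) gives $h\theta\sqrt\nu\,|\xi_m|\le|c_m|+|c_{m+1}|$. Squaring and summing over the pairs,

$$z_j^2\ge\lambda\min_m\xi_m^2.$$

Earlier groups do not change coordinate $e_j$. Within group $j$, (2), Cauchy–Schwarz and part (i) give $|\xi_m-\langle e_j,x\rangle|\le\sqrt{10\lambda}\,z_j$. Hence

$$|\langle e_j,x\rangle|\le\big(\lambda^{-1/2}+\sqrt{10\lambda}\big)z_j\le\sqrt{2/\lambda}\;z_j.$$

So $W\succeq\frac\lambda2\sum_je_je_j^\top$, and Lemma B.3 gives the claim. □

### C.2 Proof of Theorem 4.1

**(i)** Lemmas B.1–B.3 give

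$$\frac1{4T}\sum_t\operatorname{tr}\phi(TW^{(t)})\le\mathrm{df}(\pi)\le2\,\mathcal N(T).\tag{8}$$

By Lemma B.5(b) with $\gamma=1$ and Lemma B.5(d), each summand is at least $\mathcal N(T)/(20\Lambda)$.

**(ii)** If $\Lambda<8$, take $\pi=\pi'$. Otherwise use Section 5 with $p=\lfloor\Lambda/8\rfloor\ge\Lambda/16$ and $\lambda=1/(40T)$. Note that $M\ge M\rho\ge\Lambda\ge8p$.

- If $p<d_S$, place $e_1,\dots,e_p$ in the server block. Condition (1) holds because $M\rho/(64p)\ge1/8$.
- If $p\ge d_S$, then $d_C\ge7p$ and $T\rho\ge7p$. Place them in the client block. Condition (1) holds because $\rho/(64p)\ge7/(64T)$.

Since $p^3\le(M\rho)^2/512$, Proposition 5.1 gives $\mathrm{df}\le3$ for the smooth order and $\mathrm{df}\ge p/324$ for the zigzag order. The ratio is at least $p/972\ge2^{-14}\Lambda$. □

### C.3 Proof of Theorem 4.2

The upper bound is (8), which holds for every cut. For the lower bound, let $\mathcal E=\sum_t\|J^{(t)}\Psi_{t-1}\|_F^2$. By Lemma B.2 and (4), $\mathcal E\le2\,\mathrm{df}(\pi)$.

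Consider round $t$ after $k<M$ visits. Let $\Theta$ and $\bar\Theta$ map the initial point of training to the current $x_k$ and $\bar x_k$. By Lemma B.2, $\bar\Theta$ is a contraction, and

$$d-\|\bar\Theta\|_F^2\le2\mathcal E,\qquad\|\Theta-\bar\Theta\|_F^2\le\mathcal E.$$

So for every $0\preceq C\preceq I$,

$$\|C^{1/2}\Theta\|_F^2\ge\tfrac12\|C^{1/2}\bar\Theta\|_F^2-\mathcal E\ge\tfrac12\operatorname{tr}C-2\mathcal E.\tag{9}$$

Let $B'$ be the sum of $U_m^\top U_m$ over the clients not yet visited in this round. Given the past, the next client is uniform among them. Its contribution to $\mathcal E$ therefore has conditional mean

$$\frac{\operatorname{tr}(\Theta^\top B'\Theta)}{M-k}\ge\frac{\|\phi(TB')^{1/2}\Theta\|_F^2}{MT}.$$

Since $B'\preceq B$ and $\mathbb EB'=(1-k/M)B$,

$$\mathbb E\operatorname{tr}\phi(TB')\ge\mathbb E\operatorname{tr}\big(TB'(I+TB)^{-1}\big)=(1-k/M)\,\mathcal N(T).$$

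Apply (9) with $C=\phi(TB')$, take expectations, and sum over all $MT$ visits. The mean of $1-k/M$ is at least $1/2$, so

$$\mathbb E\mathcal E\ge\tfrac14\mathcal N(T)-2\,\mathbb E\mathcal E.$$

Hence $\mathbb E_\pi\mathrm{df}\ge\frac12\mathbb E\mathcal E\ge\mathcal N(T)/24$. □

### C.4 Proof of Theorem 4.3

Here $B=\sum_mA_m$ and $\mathcal N$ refer to SSL. The round map of SFL-V1 is $\bar P=I-B/M$. For $x\in[0,1]$ we have $\phi(Tx)\le1-(1-x)^T\le2\phi(Tx)$, so

$$\mathcal N(T/M)\le\mathrm{df}^{\rm V1}\le2\,\mathcal N(T/M).\tag{10}$$

**(i)** The case $M=1$ is trivial. For $M\ge2$, the mean round map $\bar\Phi$ is symmetric, because reversing the order transposes $\Phi$. If the first and last clients are $m$ and $m'$, then $\Phi=(I-A_{m'})^{1/2}C(I-A_m)^{1/2}$ for a contraction $C$. Thus

$$2|\langle v,\Phi v\rangle|\le\langle v,(I-A_m)v\rangle+\langle v,(I-A_{m'})v\rangle.$$

Averaging gives $|\langle v,\bar\Phi v\rangle|\le\langle v,\bar Pv\rangle$. For projections, the bound $\bar\Phi\preceq\bar P$ is Lemma 3 of Sun, Luo & Ye (2020). In an orthonormal eigenbasis $(v_j)$ of $\bar\Phi$, Jensen's inequality gives

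$$\mathbb E\operatorname{tr}\Psi_T=\operatorname{tr}\bar\Phi^{T}\le\sum_j\langle v_j,\bar Pv_j\rangle^T\le\operatorname{tr}\bar P^{T}.$$

Lemma B.1 now gives (i).

**(ii)** Lemma B.5(b) with $\gamma=1/M$ gives $\mathcal N(T/M)\le16\max\{1,(M\rho^2)^{1/3}\}w$. This is $16w$ when $M\rho<1$. When $M\rho\ge1$, part (a) also gives $\mathcal N(T/M)\le Tb/M\le6T\rho\,w$. Part (d) gives $\mathcal N(T/M)\le20dw$.

So in every round $\mathcal N(T/M)\le20\max\{1,\Lambda'\}w$. Combine this with (8) and (10).

**(iii)** If $\Lambda'<64$, take every $A_m=\rho e_0e_0^\top$. Then $\mathrm{df}^{\rm SSL}\le1$ and $\mathrm{df}^{\rm V1}\ge\phi(T\rho)\ge\Lambda'/65$.

Otherwise use Section 5 with $\nu=1$, $p=\lfloor\Lambda'/64\rfloor\ge\Lambda'/128$ and $\lambda=M/T$. Then $p<d$ and $4p\le M$, and (1) holds because $64p\le T\rho$. The smooth order has

$$\mathrm{df}^{\rm SSL}\le2+2^{14}p^3/(M\rho^2)\le3.$$

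By (10), (F3) and Proposition 5.1(i), $\mathrm{df}^{\rm V1}\ge p\,\phi(5)=5p/6$. The ratio is at least $p/4\ge2^{-9}\Lambda'$. □

### C.5 Proof of Corollary 4.2

Let $\tau_t$ be the sum of the step sizes in round $t$, let $\bar\tau$ be their mean, and put $\chi=\bar\tau/\min_t\tau_t$. The lemmas of Appendix B apply round by round, with $\rho$ replaced by $1$, to

$$A_m^{(t)}=I-\prod_k(I-\eta^{(t,k)}H_m).$$

These matrices satisfy $\phi(\tau_tH_m)\preceq A_m^{(t)}\preceq2\phi(\tau_tH_m)$. Put $\bar B=D^{1/2}\sum_m\phi(\bar\tau H_m)D^{1/2}$. Scalar concavity of $\phi$, applied to each $H_m$, gives $\sum_tB^{(t)}\preceq2T\bar B$ and $B^{(t)}\succeq\bar B/\chi$. By Lemmas B.3 and B.5(b),

$$\frac{\operatorname{tr}\phi(T\bar B)}{64\chi M^{2/3}}\le\mathrm{df}(\pi)\le4\operatorname{tr}\phi(T\bar B).$$

With $n=TK$, we have $(j+k_0)/(n-1+k_0)\ge(j+1)/n$ for $0\le j<n$. Hence $\chi\le\frac1n\sum_{i=1}^n(n/i)^a$. This is at most $2$ for $a=1/2$ and at most $1+\log n$ for $a=1$. □

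### C.6 Proof of Proposition 4.1

We use the expansion behind Akaike's criterion (Akaike, 1973). Let $R_{S_m}$ be the empirical risk of client $m$, let $g_m=\nabla R_{S_m}(\omega^\circ)$, and let $\bar g$ be the mean of the $g_m$. Put

$$\delta=\|\omega^{(0)}-\omega^\circ\|+\sum_m\big(\|g_m\|+\|\nabla^2R_{S_m}(\omega^\circ)-H_m\|\big).$$

This variable is bounded, and $\mathbb E\delta^3=O(N^{-3/2})$. For $\|u\|=O(\delta)$, Taylor's theorem gives

$$\nabla R_{S_m}(\omega^\circ+u)=g_m+H_mu+O(\delta^2),$$

$$(R-R_S)(\omega^\circ+u)=(R-R_S)(\omega^\circ)-\langle\bar g,u\rangle+O(\delta^3).$$

Let $v$ be the output of the protocol started at $\omega^{(0)}-\omega^\circ$ and run with the gradients $g_m+H_mu$. Induction over the finitely many steps gives $v=O(\delta)$ and $\omega^{(T)}-\omega^\circ=v+O(\delta^2)$. As in Lemma B.1,

$$v=\Psi'(\omega^{(0)}-\omega^\circ)-\sum_m\Gamma_mg_m,\qquad\sum_m\Gamma_mH_m=I-\Psi'.$$

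The $g_m$ are independent and centered, with covariances $H_m/N$. Therefore

$$\epsilon_{\rm gen}(\pi)=-\mathbb E\langle\bar g,v\rangle+O(N^{-3/2})=\frac{\operatorname{tr}(I-\Psi_T)}{MN}+O(N^{-3/2}).\qquad\square$$
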